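# How Large Are the Clusters in an Individual-heterogeneous sub-Gaussian Mixture?

Claude

*Autonomous unpublished manuscript*

## Abstract

The individual-heterogeneous sub-Gaussian mixture model gives every observation its own scale, and its labels can be recovered exactly when the signal is strong. We ask how well the cluster sizes can be estimated when the signal is weaker. If the scales lie in a fixed interval with endpoint ratio $R>1$, and the number of features lies between $\log n$ and a small multiple of the sample size $n$, the minimax error for the cluster proportions is
$$\left(\frac{\sqrt R-1}{\sqrt R+1}\right)^{(1+o(1))\log n/\log\log n},$$
whatever the fixed signal-to-noise ratio. More generally, we find the sharp exponent for every range of scales that is $o(\sqrt{\log n})$, including vanishing heterogeneity. We also find its order for unbounded scales and for few features. Any polynomial accuracy for the proportions requires the same order of signal as labelling every observation correctly. One polynomial-time estimator attains these rates without knowing the centers, the noise laws or the range of the scales, and it reports its own error.

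## 1 Introduction

Many cluster analyses are run to obtain a few proportions, such as the share of each cell type in a tissue or of each segment in a market. This should be easier than labelling the observations. In the classical Gaussian mixture model (GMM) with fixed, distinct centers, the proportions can be estimated at rate $n^{-1/2}$ even though every classifier mislabels a positive fraction of the sample.

Qing [1] introduced the individual-heterogeneous sub-Gaussian mixture model (Ih-GMM), in which an observation is a cluster center multiplied by an individual scale, plus heteroskedastic noise. That paper shows that a spectral method based on the hollowed Gram matrix [2, 3] recovers all labels when the separation is well above $\sqrt{\log n}$. Its conditions involve the cluster sizes, which are then obtained by counting. Can the sizes still be estimated below that level, as they can in the GMM?

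There is a structural obstacle. A signal moment of order $j\ge1$ sees a cluster only through the sum of the $j$th powers of its scales. The size of the cluster is the missing case $j=0$. To reach it one must extrapolate to the origin, where all clusters look alike.

Related extrapolation problems arise in Gaussian deconvolution. Aragam and Tai [4] and Nguyen, Le, Bariletto and Ho [5] obtain rates $\exp(-\Theta(\log n/\log\log n))$ for separated parts of a nonparametric mixture. Carpentier, Delattre, Roquain and Verzelen [6] treat one-sided contamination. These rates rely on Gaussian noise in fixed dimension, whereas in the Ih-GMM each of the $np$ noise entries may have its own unknown law.

We prove the following.

- *A sharp exponent.* For scales in $[a,b]$ with $b=o(\sqrt{\log n})$, we determine the logarithm of the minimax error up to a factor $1+o(1)$. At fixed signal strength, scales that vary by a relative amount $(\log n)^{-\gamma}$ already degrade $n^{-1/2}$ to $n^{-\gamma/(2\gamma+1)}$.
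- *A threshold for polynomial accuracy.* With any fixed amount of heterogeneity, a polynomial rate is possible if and only if $a\gtrsim\sqrt{\log n}$.
- *A limit set by the dimension.* With $p$ features the error can stay bounded away from zero as $n\to\infty$. For unbounded scales its logarithm has order $-\sqrt a\,\min\{p,\log n\}^{3/4}$.
- *An adaptive estimator with an observable error.* Its $\ell_1$ error equals one minus the sum of its outputs. This yields honest confidence intervals whose length adapts to the unknown heterogeneity.

Section 2 sets up the problem and Section 3 gives the estimator. Section 4 states the results and compares them with earlier work. Section 5 concludes, and the appendices contain the proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\sigma_K$ is the $K$th singular value, and $e_k$ is a standard basis vector. A set used as a subscript selects rows. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on the parameters $K,\beta,\kappa,\mu,a_0,\alpha$ fixed below.

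## 2 Cluster Sizes in the Individual-heterogeneous Model

We observe
$$x_i=\omega_i\theta_{z_i}+\varepsilon_i\in\mathbb R^p,\qquad i\in[n].$$
The labels $z_i\in[K]$, the scales $\omega_i>0$ and the centers $\Theta=[\theta_1,\dots,\theta_K]$ are deterministic and unknown. Let $n_k=|\{i:z_i=k\}|$ and $\pi_k=n_k/n$. We take the noise level as the unit and absorb the lengths of the centers into the scales.

Fix $K\ge2$, $\beta\in(0,1)$, $\kappa\ge1$, $\mu\ge2K$, $a_0>0$ and $\alpha\in(0,1/4]$.

**Assumption 1.** The entries $\varepsilon_{ij}$ are independent, and $\mathbb Ee^{t\varepsilon_{ij}}\le e^{t^2/2}$ for all real $t$.

**Assumption 2.** We have $\|\theta_k\|=1$ and $n_k\ge\beta n/K$ for all $k$, together with $\sigma_K(\Theta)\ge1/\kappa$ and $\max_{j,k}|\Theta_{jk}|\le\sqrt{\mu/p}$.

These are normalized forms of the noise, balance, conditioning and incoherence conditions in [1]. For $a_0\le a\le b\le\infty$, let $\mathcal P(a,b)$ be the class of models satisfying them with all $\omega_i\in[a,b]$. The centers are a constant distance apart, so $a$ measures the separation and $R=b/a$ measures the heterogeneity.

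The loss is $\ell(\hat\pi,\pi)=\min_\phi\sum_k|\hat\pi_{\phi(k)}-\pi_k|$, where $\phi$ runs over permutations of $[K]$. The minimax error, over possibly randomized estimators, is
$$\epsilon^*(a,b)=\inf\Big\{\epsilon:\ \text{some }\hat\pi\text{ has }\sup_{\mathcal P(a,b)}\mathbb P\big(\ell(\hat\pi,\pi)>\epsilon\big)\le\alpha\Big\}.$$

The heterogeneity enters our results through
$$g(R)=\log\frac{\sqrt R+1}{\sqrt R-1},\qquad g(1)=\infty.$$
This function satisfies $\cosh g(R)=(R+1)/(R-1)$ and $g(R)\ge2/\sqrt R$. For $R\ge2$ it also satisfies $g(R)\le3/\sqrt R$.

## 3 Hollowed Hankel Algorithm

### 3.1 Ideal Case

Fix a cluster $k$ and put $t_i=\omega_i\mathbb I\{z_i=k\}$. Then $1-\pi_k$ is the mass at zero of the empirical distribution of the $t_i$. Suppose that we knew the Hankel matrix
$$H=\Big(\frac1n\sum_it_i^{\,j+j'}\Big)_{0\le j,j'\le r},\qquad 0^0=1.$$
Identify a vector $q=(q_0,\dots,q_r)$ with the polynomial $\sum_jq_jt^j$, and define
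$$\mathcal C(H)=\inf_{q:\,q_0=1}q^\top Hq.$$
This is the Christoffel function at zero, the classical moment bound for an atom [7]. It equals $1/(H^{-1})_{00}$ when $H$ is positive definite.

**Lemma 1.** *If $b<\infty$ and $r\geq1$, then $\pi_k-4e^{-2rg(b/a)}\le1-\mathcal C(H)\le\pi_k$.*

The estimate $1-\mathcal C(H)$ does not use $a$ or $b$. It also errs in a known direction. Since the proportions sum to one, the total error over the $K$ clusters can be read from the estimates.

### 3.2 Real Case

We must estimate $H$ without knowing the noise laws. Hollowing a Gram matrix removes the products in which a noise entry meets itself. We apply this principle at higher orders: we split the features into groups, measure $t_i$ once in each group, and multiply measurements from different groups. Observations of very large norm are classified directly.

Set
$$N=\min\{p,\log n\},\quad r=\lfloor c_1N\rfloor,\quad L=4r,\quad B=C_1\sqrt N,\quad\lambda=\frac{\log^4n}{\sqrt n},$$
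where $c_1$ is a small constant and $C_1$ is a large one.

**Algorithm 1 (Hollowed Hankel Counting).** The input is $x_1,\dots,x_n$ and $K$.

1. *Split.* Put each observation in one of $I_1,I_2,I_3$ uniformly at random. Put each feature in one of the groups $A_0,A_1,A_2$, with probability $1/4$ each, or $S_1,\dots,S_L$, with probability $1/(4L)$ each. All choices are independent.

2. *Compress.* Let $A=A_0\cup A_1$ and $A'=[p]\setminus A$. Define $\hat V\in\mathbb R^{p\times K}$ so that $\hat V_A$ and $\hat V_{A'}$ hold the top $K$ left and right singular vectors of $\sum_{i\in I_1}x_{i,A}x_{i,A'}^\top$. For each group $S$, let $U_S\in\mathbb R^{|S|\times K}$ be an orthonormal basis of the column space of $\hat V_S$, padded with zero columns. Put
$$u_{it}=U_{A_t}^\top x_{i,A_t}\ \ (t=0,1,2),\qquad h_{il}=U_{S_l}^\top x_{i,S_l}\ \ (l\in[L]),$$
and stack the $h_{il}$ into $h_i\in\mathbb R^{KL}$.

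3. *Find the directions.* Draw $\zeta\sim\mathcal N(0,I_{KL})$. With $w_i=1/(1+\|u_{i0}\|)$ and sums over $I_2$, form
$$F_1=\frac1n\sum w_i^2u_{i1}u_{i2}^\top,\quad F_2=\frac1n\sum w_i^3(\zeta^\top h_i)u_{i1}u_{i2}^\top,\quad F_3=\frac1n\sum w_i^2h_iu_{i1}^\top.$$
Let $v_1,\dots,v_K$ be left eigenvectors of $F_2F_1^{-1}$. Let $\hat M$ have columns $F_3v_k/\|F_3v_k\|$, and cut it into $K\times K$ blocks $\hat M_1,\dots,\hat M_L$. Renumber the groups $S_l$ so that $\sigma_K(\hat M_l)$ is nonincreasing in $l$.

4. *Form replicates.* For $i\in I_3$ and $l\le2r$, let $y_{ilk}$ be the $k$th entry of $\hat M_l^{-1}h_{il}$. Put
$$\chi_i=\mathbb I\{\|u_{i0}\|\le B/(8\kappa)\},\qquad\hat z_i=\arg\max_k\Big|\sum_{l\le2r}y_{ilk}\Big|.$$

5. *Count.* With $\operatorname{ave}$ the average over $I_3$, set
$$\hat m_{kj}=\operatorname{ave}\Big[\chi_i\prod_{l=1}^j\frac{y_{ilk}}{2B}\Big],\qquad\hat H_k=(\hat m_{k,j+j'})_{0\le j,j'\le r}.$$
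Return
$$\hat\pi_k=\operatorname{ave}\big[\chi_i+(1-\chi_i)\mathbb I\{\hat z_i=k\}\big]-\mathcal C(\hat H_k+\lambda I)-\lambda-e^{-N}.$$

If a step is undefined, return $\hat\pi=0$. Step 3 is a weighted form of the multi-view moment method [8]. For $p\le n$ the cost is $O(np^2)$, dominated by Step 2.

## 4 Minimax Error

Our first theorem covers all ranges of scales at once.

**Theorem 1.** *There are constants $c_0,c_1,C_1,N_0$ with the following property. Let $N\ge N_0$, $p\le c_0n$ and $a\le\sqrt N$, and put $b'=\min\{b,B\}$. For every model in $\mathcal P(a,b)$, with probability at least $1-\alpha$, the output of Algorithm 1 can be relabelled so that $\hat\pi_k\le\pi_k$ for all $k$, and*
$$\ell(\hat\pi,\pi)=\hat W:=1-\sum_k\hat\pi_k\le Ce^{-N}+C\min_{s\in[r]}\Big\{e^{-2sg(b'/a)}+\lambda\Big(\frac{CN}{b'^2}\Big)^s\Big\}.\tag{1}$$

Thus the intervals $[\hat\pi_k,\hat\pi_k+\hat W]$ have simultaneous coverage $1-\alpha$ over the largest class $\mathcal P(a_0,\infty)$. Their length is governed by the range that the scales actually occupy.

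The lower bounds hold even if the centers are revealed.

**Theorem 2.** *Let $n$ be sufficiently large and $a^2\le\log n$. The following bounds hold, and remain valid when $\Theta$ is any known matrix allowed by Assumption 2.*

*(a) We have $\epsilon^*(a,b)\ge cn^{-1/2}e^{-a^2}$.*

*(b) Let $a<b<\infty$ and $g=g(b/a)$. Let $m\ge1$ be an integer with $e^{-mg}\ge n^{-1/2}\log n$. Then $\epsilon^*(a,b)\ge ce^{-mg}$ if either*
$$m\ge200b^2\quad\text{and}\quad2mg+m\log\frac m{200b^2}\ge\log(64Kn),\tag{2}$$
*or*
$$m=p\quad\text{and}\quad b\le\sqrt{p/\mu}.\tag{3}$$
*Part (a) and case (2) use only standard Gaussian noise.*

The two theorems match, which gives our main result. Define
$$b_*=\min\{b,\sqrt{N/\mu}\},\qquad\Lambda=\log\frac{e\log n}{b_*^2}.$$

**Theorem 3.** *Let $p\le c_0n$. The quantities $p,a,b$ may depend on $n$.*

*(i) If $n\to\infty$, $p\ge\log n$ and $b=o(\sqrt{\log n})$, then with $g=g(b/a)$,*
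$$\log\frac1{\epsilon^*(a,b)}=(1+o(1))\,\frac g{2g+\Lambda}\,\log n.$$
*The fraction is read as $1/2$ when $a=b$.*

*(ii) If $N$ exceeds a sufficiently large constant and $2a\le b_*$, then*
$$\log\frac1{\epsilon^*(a,b)}\asymp\sqrt{\frac a{b_*}}\ \min\Big\{p,\frac{\log n}\Lambda\Big\}.$$

*In both cases the error of Algorithm 1, and hence the length of its intervals, attains the stated rate.*

In (i), ignorance of the centers, of the noise laws and of $[a,b]$ costs nothing in the leading exponent. Four special cases show the range of behavior.

**Corollary 1.** *Fix $a$, and let $n\to\infty$ with $\log n\le p\le c_0n$. The minimax error is as follows.*

| Heterogeneity $b/a$ | $\epsilon^*(a,b)$ |
|---|---|
| $1$ | $n^{-1/2+o(1)}$ |
| $1+(\log n)^{-\gamma}$, with $\gamma>0$ fixed | $n^{-\gamma/(2\gamma+1)+o(1)}$ |
| fixed $R>1$ | $\exp\{-(g(R)+o(1))\log n/\log\log n\}$ |
| $\infty$ | $\exp\{-\Theta(\sqrt a\,(\log n)^{3/4})\}$ |

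The next corollary answers the question of the introduction.

**Corollary 2.** *Fix $R>1$, and let $b\ge Ra$ and $\log n\le p\le c_0n$. There is a $\delta>0$ with $\epsilon^*(a,b)\le n^{-\delta}$ for all large $n$ if and only if $\liminf a/\sqrt{\log n}>0$.*

The term $p$ in Theorem 3(ii) reflects a failure of identifiability. For known centers without zero entries, its effect can be located to within $K-1$ features.

**Corollary 3.** *Fix $p$ and $a<b\le\sqrt{p/\mu}$, and let $g=g(b/a)$. If $\Theta$ is known and has no zero entry, then for all large $n$ the minimax error lies between $ce^{-pg}$ and $3e^{-(p-K+1)g}$.*

In this regime more observations do not remove the error. Each additional feature multiplies both bounds by $(\sqrt R-1)/(\sqrt R+1)$.

### 4.1 Comparison with Prior Work

We know of no earlier rates for cluster sizes in the Ih-GMM below exact recovery. Table 1 lists the closest results.

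*Table 1. Related guarantees.*

| Work | Model | Noise | Result |
|---|---|---|---|
| [1] | Ih-GMM | Unknown sub-Gaussian | Exact labels if $a\gg\sqrt{\log n}$, $R=O(1)$ and $\log^2n\ll p\le n$ |
| [4] | Two components on the line | Standard Gaussian | Component densities at rate $e^{-\Theta(\log n/\log\log n)}$ |
| [5] | Infinite mixture, fixed dimension | Gaussian, shared covariance | Separated masses at rate $e^{-\Theta(\log n/\log\log n)}$ |
| [6] | One-sided shifts on the line | Gaussian | Minimax rate for the smallest mean |
| This paper | Ih-GMM, $p\le c_0n$ | Unknown sub-Gaussian | Theorem 3, with adaptive honest intervals |

*Precision of the rate.* The order $\log n/\log\log n$ is due, in Gaussian models, to [4, 5], where it is determined up to constant factors. Theorem 3(i) finds the constant for the Ih-GMM. It holds uniformly as the signal grows and as the heterogeneity vanishes. The power $3/4$ has a counterpart in [6], where the smallest mean is located to accuracy $\log^2(1/\pi_0)/\log^{3/2}n$ when a fraction $\pi_0\le1/2$ of the means equal it.

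*Noise and dimension.* Gaussian noise gives access to moments of every order from a single feature. Here the number of features limits the usable order, which produces the minimum in Theorem 3(ii). Chakraborty and Nguyen [9] prove identifiability for mixtures on low-dimensional sets with a parametric noise family, and obtain rates for a parametrized subclass. Corollary 3 shows that the sizes are not identified for the noise class of [1].

*Confidence statements.* For the fraction of nonzero normal means, lower confidence limits are available, but upper limits are trivial without a gap around zero [10]. Our clusters exhaust the sample, so the $K$ lower limits supply each other's upper limits.

*Borrowed tools.* Chebyshev extrapolation to zero is used for support size estimation in [11], and Hankel lower bounds for the number of classes in [12]. The lower bound follows the moment-matching method [13]. Case (3) uses the familiar fact that $p$ coin flips reveal only $p$ moments of a mixing law.

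## 5 Conclusion

Individual scales of bounded ratio leave the order of the exact recovery condition unchanged [1]. They affect the cluster sizes much more: below that order of signal, no polynomial rate survives. We have determined the rate that replaces it and given one estimator that attains it.

Theorem 3(ii) leaves the constant in the exponent open. We have not treated growing $K$, linearly dependent centers or $p\gg n$. The constants in Algorithm 1 were chosen for the proofs, and we make no claim about its performance at moderate sample sizes.

## Appendix A. Technical proofs

Lemmas 2–4 are stated and proved in Appendix B. Write
$$P_t=U_{A_t}^\top\Theta_{A_t},\qquad M_l=U_{S_l}^\top\Theta_{S_l},$$
and let $M\in\mathbb R^{KL\times K}$ stack the $M_l$. The columns of $P_t$ and of $M$ have norm at most one.

Condition on the splits and the first fold, and let $i\notin I_1$. The vectors $u_{i0},u_{i1},u_{i2},h_{i1},\dots,h_{iL}$ are then independent, with means $\omega_iP_te_{z_i}$ and $\omega_iM_le_{z_i}$. The noise $\xi$ in each is sub-Gaussian with variance proxy one in every direction, so
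$$\mathbb P(\|\xi\|\ge t)\le2Ke^{-t^2/(2K)}.\tag{4}$$

### A.1 Proof of Lemma 1

If $q(0)=1$, then
$$q^\top Hq=1-\pi_k+\frac1n\sum_{z_i=k}q(\omega_i)^2.$$
The last term is nonnegative. For the polynomial $Q_r$ of Lemma 2(a), it is at most $4e^{-2rg(b/a)}$. ∎

### A.2 Proof of Theorem 1

Condition on Steps 1–3, and suppose that the events of Lemmas 3 and 4 hold. Their joint probability is at least $1-2\alpha/3$. Since $c_1\le1/4$, we have $L=4r\le N$.

*The replicates.* By the two lemmas and $|\gamma_k|\le1$, at least $2r$ blocks satisfy
$$\sigma_K(\hat M_l)\ge\sigma_K(\hat M_l\Gamma)\ge\frac1{4\kappa\sqrt L}-C\sqrt{L/n}\ge\frac1{8\kappa\sqrt L}.$$
After the renumbering, $\|\hat M_l^{-1}\|\le8\kappa\sqrt L$ for all $l\le2r$. It follows that $\|\hat M_l^{-1}M_l-\Gamma\|\le\delta:=CL/\sqrt n$, and $\delta$ is arbitrarily small for large $N_0$.

Put $t_{ik}=\gamma_k\omega_i\mathbb I\{z_i=k\}$. The variables $\chi_i,y_{i1k},\dots,y_{i,2r,k}$ are independent, and for $C_1\ge8\kappa$,
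$$|\mathbb Ey_{ilk}-t_{ik}|\le\delta\omega_i,\qquad\operatorname{Var}y_{ilk}\le64\kappa^2L\le B^2.\tag{5}$$

*Large scales.* Let $\bar\chi_i=\mathbb E\chi_i$. If $\omega_i\ge B$, the event $\chi_i=1$ forces the noise in $u_{i0}$ to have norm at least $\omega_i/(8\kappa)$. For large $C_1$, (4) then gives $\bar\chi_i\le\exp(-4N\omega_i^2/B^2)$. Since $6x\le e^{2x^2}$ for $x\ge1$, and $4r\le N$,
$$\bar\chi_i(6\omega_i/B)^{4r}\le e^{-2N}\qquad\text{if }\omega_i\ge B.\tag{6}$$
Writing $\bar\omega_i=\max\{\omega_i,B\}$, we deduce that
$$\bar\chi_i(\bar\omega_i/B)^j\le1\qquad\text{for all }i\text{ and }0\le j\le4r.\tag{7}$$

*Direct classification.* If $\omega_i\le B/(16\kappa)$, then (4) gives $\mathbb P(\chi_i=0)\le2Ke^{-cB^2}$.

For larger $\omega_i$, consider $(2r)^{-1}\sum_ly_{ilk}$. Its mean is within $\delta\omega_i$ of $t_{ik}$, and its variance proxy is at most $64\kappa^2L/(2r)=128\kappa^2$. Since $|\gamma_k|\ge1/(6\kappa)$, we get $\mathbb P(\hat z_i\ne z_i)\le2Ke^{-c\omega_i^2}$.

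The constants $c$ here depend only on $K$ and $\kappa$. So for large $C_1$, every $i$ satisfies $\mathbb P(\chi_i=0,\hat z_i\ne z_i)\le e^{-2N}$. By Markov's inequality, with probability at least $1-e^{-N}$ this event occurs for at most a fraction $e^{-N}$ of $I_3$.

Let $\varpi_k=\operatorname{ave}[\bar\chi_i\mathbb I\{z_i\ne k\}]$, and observe that
$$\chi_i+(1-\chi_i)\mathbb I\{z_i=k\}=\mathbb I\{z_i=k\}+\chi_i\mathbb I\{z_i\ne k\}.$$
By Chebyshev's inequality and Lemma 3(a), with probability at least $1-\alpha/6$,
$$\Big|\operatorname{ave}\big[\chi_i+(1-\chi_i)\mathbb I\{\hat z_i=k\}\big]-\pi_k-\varpi_k\Big|\le\lambda+e^{-N}\quad\text{for all }k.\tag{8}$$

*The Hankel matrices.* Let $m_{kj}=\operatorname{ave}[\bar\chi_i(t_{ik}/2B)^j]$ and $H_k=(m_{k,j+j'})_{0\le j,j'\le r}$. By (5), $\mathbb Ey_{ilk}^2\le4\bar\omega_i^2$.

Take $j\le2r$. By independence and (7), each summand of $\hat m_{kj}$ has second moment at most one. Replacing the factors $\mathbb Ey_{ilk}$ by $t_{ik}$ one at a time, and using (7) again, gives $|\mathbb E\hat m_{kj}-m_{kj}|\le j\delta$. Hence
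$$\mathbb E\|\hat H_k-H_k\|_F^2\le(r+1)^2\big(4/n+4r^2\delta^2\big)\le CN^6/n.$$
With probability at least $1-C/\log^2n\ge1-\alpha/6$, we therefore have
$$H_k\prec\hat H_k+\lambda I\preceq H_k+2\lambda I\quad\text{for all }k.\tag{9}$$

*Conclusion.* If $q(0)=1$, then
$$q^\top H_kq=\varpi_k+\operatorname{ave}\big[\bar\chi_i\mathbb I\{z_i=k\}\,q(\gamma_k\omega_i/2B)^2\big].$$
So (9) gives $\mathcal C(\hat H_k+\lambda I)\ge\varpi_k$, and (8) gives $\hat\pi_k\le\pi_k$. The $\ell_1$ error under this labelling is $\hat W$, and no labelling gives less.

For the other direction, let $s\in[r]$ and take $Q_s$ from Lemma 2(a) for the interval $[a,b']$. Choose $q(t)=Q_s(2Bt/\gamma_k)$. Its coefficient vector satisfies
$$\|q\|^2\le(2+48\kappa B/b')^{2s}\le(CN/b'^2)^s.$$
If $\omega_i\le b'$, then $Q_s(\omega_i)^2\le4e^{-2sg(b'/a)}$. Otherwise $b'=B$ and $|Q_s(\omega_i)|\le(6\omega_i/B)^s$, so (6) applies. By (9),
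$$\mathcal C(\hat H_k+\lambda I)\le\varpi_k+4e^{-2sg(b'/a)}+e^{-2N}+2\lambda(CN/b'^2)^s.$$
Combining this with (8) and summing over $k$ proves (1). ∎

### A.3 Proof of Theorem 2

Fix $\Theta$ and put $\tau=(1-\beta)/4$. We draw the pairs $(z_i,\omega_i)$ independently from a prior. In each prior below, every label has probability at least $(1-3\tau)/K=(\beta+\tau)/K$. Label 1 also exceeds every other label in probability by at least $\tau$.

With probability $1-o(1)$, the balance condition then holds and cluster 1 is the largest. Consequently, an estimator that achieves accuracy $\epsilon$ in the definition of $\epsilon^*$ satisfies, under the prior,
$$\mathbb P\big(|\max_k\hat\pi_k-\pi_1|\le\epsilon\big)\ge3/4-o(1).\tag{10}$$
Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$, and put $\varphi_k=\varphi(\cdot-a\theta_k)$.

*Part (a).* Take standard Gaussian noise, $\omega_i=a$, and label probabilities $w_k=(1-3\tau)/K+3\tau\mathbb I\{k=1\}$. Since $\|\theta_1-\theta_2\|\le2$,
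$$\rho:=\int\min\{\varphi_1,\varphi_2\}\ge\mathbb P(|\mathcal N(0,1)|>a)\ge ce^{-2a^2/3}.$$
In particular $n\rho\to\infty$.

Mark each observation with $z_i\in\{1,2\}$ independently, with probability
$$\frac{w_2\min\{\varphi_1,\varphi_2\}(x_i)}{w_{z_i}\varphi_{z_i}(x_i)}.$$
Given the data, the marks and the unmarked labels, the marked labels are independent and uniform on $\{1,2\}$. Their number $J$ is binomial with mean $2nw_2\rho$, so $J\ge nw_2\rho$ with probability $1-o(1)$.

Every atom of $\operatorname{Bin}(J,1/2)$ is at most $J^{-1/2}$. The left side of (10) is therefore at most $(2n\epsilon+1)/\sqrt{nw_2\rho}+o(1)$. This contradicts (10) for $\epsilon=\frac18\sqrt{w_2\rho/n}$, which proves (a).

*Part (b).* Take $\nu=\nu^+-\nu^-$ and $\epsilon_m=1/\cosh(mg)$ from Lemma 2(b), and note that $e^{-mg}\le\epsilon_m\le2e^{-mg}$. Define two priors on $(z,\omega)$ by
$$G_\pm=(1-3\tau)\operatorname{Unif}[K]\otimes\delta_a+2\tau\,\delta_1\otimes\delta_a+\tau\big(\delta_1\otimes\nu^\pm+\delta_2\otimes\nu^\mp\big).$$
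They give label 1 probabilities that differ by $\tau\epsilon_m$. Let $f_\pm$ be the resulting laws of one observation.

Suppose that accuracy $\tau\epsilon_m/8$ were achievable. Since $\epsilon_m\ge n^{-1/2}\log n$, Hoeffding's inequality puts $\pi_1$ within $\tau\epsilon_m/8$ of its prior mean with probability $1-o(1)$. By (10), the statistic $\max_k\hat\pi_k$ would distinguish the two priors, giving
$$\operatorname{TV}(f_+^{\otimes n},f_-^{\otimes n})\ge1/2-o(1).$$
It suffices to show that this distance is at most $1/4$.

*Case (3).* Given $(z_i,\omega_i)=(k,t)$, let the entries $x_{ij}\in\{-1,1\}$ be independent with means $t\Theta_{jk}\in[-1,1]$. Hoeffding's lemma verifies Assumption 1. The probability of a sign vector $x$ is
$$2^{-p}\prod_j(1+tx_j\Theta_{jk}).$$
This is a polynomial of degree at most $p=m$ in $t$, and its constant term does not depend on $k$. Its integral against $\nu$ is thus the same for $k=1$ and $k=2$. Hence $f_+=f_-$.

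*Case (2).* Take standard Gaussian noise. Let $\mathrm{He}_j$ be the Hermite polynomials and put $\nu_j=\int t^jd\nu$. Then
$$f_+(x)-f_-(x)=\tau\varphi(x)\big[\psi(\theta_1^\top x)-\psi(\theta_2^\top x)\big],$$
where
$$\psi(y)=\int(e^{ty-t^2/2}-1)\,d\nu(t)=\sum_{j>m}\frac{\nu_j}{j!}\mathrm{He}_j(y).$$

For $Y\sim\mathcal N(0,1)$, Gaussian hypercontractivity gives $\|\mathrm{He}_j(Y)\|_{L^4}\le3^{j/2}\sqrt{j!}$ [14, Chapter 5]. Using Lemma 2(b), $j!\ge(j/e)^j$ and $m\ge200b^2$, we obtain
$$\|\psi(Y)\|_{L^4}\le\epsilon_m\sum_{j>m}\Big(\frac{12eb^2}m\Big)^{j/2}\le\epsilon_m\Big(\frac{12eb^2}m\Big)^{m/2}.$$
Now $f_-\ge\varphi_k/(4K)$ for both $k=1,2$, and $\tau\le1/4$. By the Cauchy–Schwarz inequality,
$$\int\frac{(f_+-f_-)^2}{f_-}\le K\,\mathbb E\big[\psi(Y)^2e^{-aY+a^2/2}\big]\le Ke^{3a^2/2}\|\psi(Y)\|_{L^4}^2\le4Ke^{-2mg}\Big(\frac{200b^2}m\Big)^m.$$
The last step uses $e^{3a^2/2}\le2^m$.

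By (2), the right side is at most $1/(16n)$. The left side bounds $\int(\sqrt{f_+}-\sqrt{f_-})^2$, which is subadditive over products and bounds the squared total variation. Hence $\operatorname{TV}(f_+^{\otimes n},f_-^{\otimes n})\le1/4$. ∎

### A.4 Proof of Theorem 3

*Part (i).* Here $N=\log n$, and $b'=b_*=b$ for large $n$. Also $\Lambda\to\infty$ and $\Lambda\le C\log\log n$. Put $\Psi=g\log n/(2g+\Lambda)$. Since $g\ge c(\log n)^{-1/4}$, we have $\Psi/\log\log n\to\infty$.

For the upper bound on the error, let $\Lambda'=\log(CN/b^2)$ with the constant from (1), so that $\Lambda'=(1+o(1))\Lambda$. Take
$$s=\max\Big\{1,\Big\lceil\frac{\log n}{4g+2\Lambda'}\Big\rceil\Big\}.$$
Then $s=o(\log n)$, so $s\le r$. Every term in (1) is at most
$$\exp\Big\{-\frac{g\log n}{2g+\Lambda'}+O(\log\log n)\Big\}=e^{-(1+o(1))\Psi}.$$

For the lower bound, fix $D\ge1$. If $g>D\Lambda$, then $\Psi\ge\frac D{2D+1}\log n$, and Theorem 2(a) gives
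$$\log(1/\epsilon^*)\le\big(\tfrac12+o(1)\big)\log n\le\big(1+\tfrac1{2D}+o(1)\big)\Psi.$$

If $g\le D\Lambda$, take
$$m=\Big\lceil\Big(1+\frac1{4D}\Big)\frac{\log n}{2g+\Lambda}\Big\rceil.$$
Then $m\to\infty$ and $m/b^2\ge e^{\Lambda-1}/((2D+1)\Lambda)$. Thus $\log(m/(200b^2))\ge(1-o(1))\Lambda$, and (2) holds for large $n$. Moreover,
$$mg=\big(1+\tfrac1{4D}+o(1)\big)\Psi\le\Big(\frac{4D+1}{8D+4}+o(1)\Big)\log n,$$
so $e^{-mg}\ge n^{-1/2}\log n$. Theorem 2(b) gives $\log(1/\epsilon^*)\le(1+\frac1{4D}+o(1))\Psi$. Letting $D\to\infty$ completes the proof of (i).

*Part (ii).* Put $m_*=\min\{p,\log n/\Lambda\}$ and $\Psi=m_*\sqrt{a/b_*}$. Since $1\le\Lambda\le C\log\log n$, we have $cN/\log N\le m_*\le N$. Therefore $cN^{3/4}/\log N\le\Psi\le N$, and additive constants can be absorbed into $\Psi$.

For the upper bound on the error, note that $b_*\le b'\le Cb_*$ and $\log(CN/b'^2)\le C\Lambda$. Take $s=\lfloor c_2m_*\rfloor$, with $c_2\le c_1$ so small that $(CN/b'^2)^s\le n^{1/8}$. Then (1) is at most
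$$C(e^{-N}+e^{-c\Psi}+n^{-1/4})\le e^{-c'\Psi}.$$

For the lower bound, restrict to $\mathcal P(a,b_*)$, for which $g=g(b_*/a)\le3\sqrt{a/b_*}$. The choice $m=p$ satisfies (3). The choice $m=\lceil200e\log n/\Lambda\rceil$ satisfies (2), because
$$\frac m{200b_*^2}\ge\frac{e^\Lambda}\Lambda\ge e^{\Lambda/2}.$$
The smaller choice has $mg\le C\Psi$. If $e^{-mg}\ge n^{-1/2}\log n$, Theorem 2(b) gives $\log(1/\epsilon^*)\le C\Psi$. Otherwise $\Psi\ge c\log n$, and Theorem 2(a) gives the same conclusion. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* In the first three rows $\Lambda=\log\log n+O(1)$, and in the second $g=\gamma\log\log n+O(1)$. Apply Theorem 3(i). In the last row $b_*\asymp\sqrt{\log n}$ and $\Lambda\asymp1$, so Theorem 3(ii) applies. ∎

*Corollary 2.* Along a subsequence with $a=o(\sqrt{\log n})$, Theorem 3(i) gives $\epsilon^*(a,b)\ge\epsilon^*(a,Ra)=n^{-o(1)}$. Conversely, suppose that $a\ge\eta\sqrt{\log n}$ for some small $\eta>0$. Then $\epsilon^*(a,b)\le\epsilon^*(\eta\sqrt{\log n},\infty)$, which is polynomially small by Theorem 3(ii). ∎

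*Corollary 3.* The lower bound is case (3) of Theorem 2.

For the upper bound, choose a set $S$ of $K$ rows with $\Theta_S$ invertible, and let $s=p-K+1$. For $j\in[s]$, multiply $(\Theta_S^{-1}x_{i,S})_k$ by $j-1$ of the variables $x_{il}/\Theta_{lk}$, with distinct $l\notin S$. The product has mean $\omega_i^j\mathbb I\{z_i=k\}$, and its variance is bounded uniformly in $i$ and $n$.

The polynomial $1-Q_s$ has no constant term. So a linear combination of the averages of these products estimates $n^{-1}\sum_{z_i=k}(1-Q_s(\omega_i))$ with error $O_{\mathbb P}(n^{-1/2})$. By Lemma 2(a), this quantity is within $2e^{-sg}\pi_k$ of $\pi_k$. Sum over $k$. ∎

## Appendix B. Technical lemmas

The first lemma collects classical facts about Chebyshev polynomials.

**Lemma 2.** *Let $0<a\le b<\infty$ and $g=g(b/a)$.*

*(a) For each $s\ge1$ there is a polynomial $Q_s(t)=\sum_{j\le s}q_jt^j$ with $Q_s(0)=1$ such that*
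$$\max_{[a,b]}|Q_s|\le2e^{-sg},\qquad\sum_j|q_j|x^j\le(2+4x/b)^s\quad(x\ge0).$$

*(b) If $a<b$ and $m\ge1$, there is a signed measure $\nu$ on $[a,b]$ with $|\nu|([a,b])=1$ and $\nu([a,b])=\epsilon_m:=1/\cosh(mg)$ such that*
$$\int t^jd\nu=0\quad(1\le j\le m),\qquad\Big|\int t^jd\nu\Big|\le\epsilon_m(2b)^j\quad(j>m).$$

*Proof.* (a) If $a=b$, take $(1-t/a)^s$. Otherwise let $T_s$ be the Chebyshev polynomial and put
$$\tilde T_s(t)=T_s\Big(\frac{a+b-2t}{b-a}\Big),\qquad Q_s=\frac{\tilde T_s}{\tilde T_s(0)}.$$
Since $\tilde T_s(0)=\cosh(sg)$, the first bound follows. All roots of $Q_s$ are positive, so $\sum_j|q_j|x^j=Q_s(-x)$. The inequalities $y^s\le T_s(y)\le(2y)^s$ for $y\ge1$ give $Q_s(-x)\le2^s(1+2x/(a+b))^s$.

(b) Let $a=t_0<\dots<t_m=b$ be the points with $\tilde T_m(t_l)=(-1)^l$, and let $\mathcal L_l$ be their Lagrange polynomials. The sign of $\mathcal L_l(0)$ is $(-1)^l$, so $\sum_l|\mathcal L_l(0)|=\tilde T_m(0)=1/\epsilon_m$. Take
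$$\nu=\epsilon_m\sum_l\mathcal L_l(0)\delta_{t_l}.$$
Then $\int f\,d\nu$ is $\epsilon_m$ times the value at zero of the interpolant of $f$. This settles all degrees up to $m$. For $f(t)=t^j$ with $j>m$, the interpolation remainder bounds the modulus of that value by $\binom j{m+1}b^{j-m-1}\prod_lt_l\le(2b)^j$. ∎

**Lemma 3.** *Let $c_0$ and $c_1\le1/4$ be sufficiently small and $N_0$ sufficiently large. If $p\le c_0n$ and $N\ge N_0$, the following hold with probability at least $1-\alpha/3$.*

*(a) For each $k$, every fold contains at least $n_k/4$ members of cluster $k$, and the proportion of cluster $k$ in $I_3$ is within $\lambda/2$ of $\pi_k$.*

*(b) We have $\sigma_K(P_t)\ge1/(4\kappa)$ for $t=0,1,2$.*

*(c) We have $\sigma_K(M_l)\ge1/(4\kappa\sqrt L)$ for at least $2r$ indices $l$.*

*Proof.* We use a bounded number of events, and choose the constants so that their failure probabilities sum to at most $\alpha/3$. Part (a) follows from Chebyshev's inequality.

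*The groups are well conditioned.* If a group $S$ includes each feature with probability $\varrho$, then
$$\mathbb E\|\Theta_S^\top\Theta_S-\varrho\,\Theta^\top\Theta\|_F^2\le\varrho\sum_j\|\Theta_{j,:}\|^4\le\varrho K^2\mu/p.$$
Hence $\sigma_K(\Theta_S)^2\ge\varrho/(2\kappa^2)$ except with probability $4\kappa^4K^2\mu/(\varrho p)$. This probability is $O(1/p)$ for $A_t$ and $O(c_1)$ for $S_l$. By Markov's inequality we may assume that
$$\sigma_K(\Theta_{A_t})^2\ge\frac1{8\kappa^2}\ \text{ for all }t,\qquad\sigma_K(\Theta_{S_l})^2\ge\frac1{8\kappa^2L}\ \text{ for at least }\frac{3L}4\text{ indices }l.\tag{11}$$

*Compression loses little.* Write the first fold as $X=\Theta W+E$, where $W_{ki}=\omega_i\mathbb I\{z_i=k\}$. The matrix $D=WW^\top$ is diagonal, with entries at least $cn$. Put
$$\Pi=W^\top D^{-1}W,\qquad\tilde\Theta=\Theta+EW^\top D^{-1}.$$
Then $X=\tilde\Theta W+E(I-\Pi)$ and $W(I-\Pi)=0$, so
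$$X_AX_{A'}^\top=\tilde\Theta_AD\tilde\Theta_{A'}^\top+\Xi,\qquad\Xi=E_A(I-\Pi)E_{A'}^\top.$$
We have $\mathbb E\|\tilde\Theta-\Theta\|_F^2\le p\operatorname{tr}D^{-1}$ and $\mathbb E\|E\Pi\|_F^2\le Kp$. We may thus assume that $\|\tilde\Theta-\Theta\|_F^2\le Cp/n$ and $\|E\Pi\|_F^2\le Cp$.

For unit vectors $u,v$, the variable $u^\top E_AE_{A'}^\top v$ is a sum of at most $n$ independent products of two independent sub-Gaussian variables. Each product has moment generating function at most $(1-t^2)^{-1/2}\le e^{t^2}$ for $|t|\le1/2$. Apply Chernoff's bound to the at most $9^p$ pairs from two $1/4$-nets. For $p\le n/16$, this gives $\|E_AE_{A'}^\top\|\le8\sqrt{np}$ except with probability $9^pe^{-4p}\le e^{-p}$. Hence $\|\Xi\|\le C\sqrt{np}$.

Let $O=I-\hat V_A\hat V_A^\top$. Weyl's inequality gives $\|O\tilde\Theta_AD\tilde\Theta_{A'}^\top\|\le2\|\Xi\|$. For small $c_0$, (11) gives $\sigma_K(D\tilde\Theta_{A'}^\top)\ge cn$. It follows that $\|O\Theta_A\|_F^2\le Cp/n$, and the same argument applies to $A'$. No upper bound on the scales has been used.

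Thus $\Theta_A=\hat V_AG+Z$ for a $K\times K$ matrix $G$, with $\|Z\|_F^2\le Cp/n$. For a group $S\subset A$, the columns of $\hat V_SG$ lie in the range of $U_S$. Therefore
$$d_S:=\|(I-U_SU_S^\top)\Theta_S\|_F^2\le\|Z_S\|_F^2.$$
Treating $A'$ likewise, we obtain $\sum_Sd_S\le Cp/n\le1/(64\kappa^2)$ for small $c_0$.

In particular, at most $L/4$ of the groups $S_l$ have $d_{S_l}>1/(16\kappa^2L)$. Parts (b) and (c) follow from (11) and the inequality $\sigma_K(U_S^\top\Theta_S)^2\ge\sigma_K(\Theta_S)^2-d_S$. ∎

**Lemma 4.** *Condition on Steps 1 and 2, and suppose that the event of Lemma 3 holds. With probability at least $1-\alpha/3$, after relabelling the columns of $\hat M$,*
$$\|\hat M\Gamma-M\|\le C\sqrt{L/n}$$
*for some $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_K)$ with $1/(6\kappa)\le|\gamma_k|\le1$.*

*Proof.* By Lemma 3(c), $\sigma_K(M)^2\ge1/(32\kappa^2)$. So the columns of $M$ have norms in $[1/(6\kappa),1]$.

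We first show that the weights cancel the scales:
$$c\le\omega_i^s\,\mathbb Ew_i^s\le C\qquad(1\le s\le6).\tag{12}$$
Jensen's inequality gives $\mathbb Ew_i^s\ge(1+\omega_i+\sqrt K)^{-s}$, which proves the lower bound because $\omega_i\ge a_0$. For the upper bound, (4) gives $\|u_{i0}\|\ge\omega_i/(8\kappa)$ except with probability $2Ke^{-c\omega_i^2}$, and $w_i\le1$ always.

Let $D_s$ be the diagonal matrix with entries $n^{-1}\sum_{i\in I_2,\,z_i=k}\omega_i^s\mathbb Ew_i^s$. These entries lie in $[c,C]$. By independence, the means of $F_1,F_2,F_3$ given $\zeta$ are
$$\bar F_1=P_1D_2P_2^\top,\qquad\bar F_2=P_1D_3\operatorname{diag}(M^\top\zeta)P_2^\top,\qquad\bar F_3=MD_2P_1^\top.$$
We have $\mathbb E\|u_{it}\|^2\le\omega_i^2+K$ and $\mathbb E(\zeta^\top h_i)^2=\mathbb E\|h_i\|^2\le\omega_i^2+KL$. Together with (12), these bounds give $\mathbb E\|F_j-\bar F_j\|_F^2\le CL/n$. So with probability at least $1-\alpha/6$, all three deviations are at most $C\sqrt{L/n}$.

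Next,
$$\bar F_2\bar F_1^{-1}=P_1\operatorname{diag}(d)P_1^{-1},\qquad d=D_3D_2^{-1}M^\top\zeta.$$
The vector $d$ is centered Gaussian, and the eigenvalues of its covariance lie in $[c,C]$. With probability at least $1-\alpha/6$, its entries are bounded by $C$ and are pairwise at least $c$ apart.

On these events, $P_1^{-1}F_2F_1^{-1}P_1$ is within $C\sqrt{L/n}$ of $\operatorname{diag}(d)$. Its Gershgorin discs are disjoint, so its eigenvalues are real and simple. The eigenvector equation then shows that its $k$th unit left eigenvector is within $C\sqrt{L/n}$ of $\pm e_k$.

After rescaling, $v_k$ is therefore within $C\sqrt{L/n}$ of $P_1^{-\top}e_k$. Hence $F_3v_k$ is within $C\sqrt{L/n}$ of
$$\bar F_3P_1^{-\top}e_k=(D_2)_{kk}Me_k.$$
Normalizing proves the claim, with $\gamma_k=\pm\|Me_k\|$. ∎
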